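\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\lin}{\mathrm{lin}}
\begin{document}

\title{Capacity of Nonlinear Communication Channel with Small Dispersion and Exponentially Broadband Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optical fiber channel governed by the stochastic nonlinear Schr\"odinger equation, with periodic blocks of duration $T$, input bandwidth $W$, fixed peak power, noise bandwidth $W'$, and a noisy detector of fixed bandwidth. The usual linearization assumes that the total noise power is below the signal power. We show that dispersion removes this restriction. Let $S$ be the signal-to-noise ratio (SNR) times the modulus of the dimensionless dispersion, which is bounded and may have either sign. If $S$ is large, $WT\ge S$, $W'/W\ge S$ and $W'T\le\exp(S^c)$ with an absolute $c>0$, then the capacity is at least $(W/2\pi)(\log S-O(1))$. In the same range, for fixed small nonzero dispersion, the capacity agrees up to $o(1)$ with that of the linearized white-noise channel and equals $(W/2\pi)\log\SNR+O(1)$. At zero dispersion the capacity stays bounded once $W'/W\ge\SNR\log^3\SNR$. Thus the small dispersion limit of the channel with broadband noise is singular.
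\end{abstract}

%===================================
\section{Introduction}

A basic problem in the information theory of optical fibers is to derive the statistics of the detected signal, the mutual information and the capacity from the equation of propagation. For a fiber with distributed amplification this is the stochastic nonlinear Schr\"odinger equation (NLSE)
\begin{equation}\label{nlse}
\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad \psi(0,t)=X(t),\qquad 0\le z\le L .
\end{equation}
Here $\beta$ is the dispersion coefficient and $\gamma>0$ is the Kerr coefficient. The Gaussian noise $\eta$ is white in $z$ and has spectral density $Q$ in a band of width $W'$. The input has power $P$ and bandwidth $W$, and the detector has bandwidth $W_a$. The dimensionless parameters are
\begin{equation}\label{param}
\SNR=\frac{2\pi P}{QLW},\qquad \tg=\gamma LP,\qquad \tb=\beta L\Big(\frac{W}{2\pi}\Big)^2,\qquad S=|\tb|\,\SNR .
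\end{equation}
The noise is regarded as white when $W'\gg W_a$, and in a linear channel the value of $W'$ is then irrelevant. The Kerr term, however, feels the total noise power $QLW'/(2\pi)$, which exceeds $P$ as soon as $W'/W>\SNR$. It is therefore not clear that calculations with white noise describe the channel (\ref{nlse}), or even that this channel supports a high rate.

Several approaches to Eq.~(\ref{nlse}) have been developed. For $\beta=0$ the per-sample channel is well understood \cite{Mecozzi,Turitsyn,YK}. Pulse shapes and a detector were included in \cite{RCST}, under the condition that the total noise power is small. For a dispersion-free model with idealized noise statistics, Kramer \cite{Kramer} showed that the capacity of a filtering receiver decays if the noise bandwidth grows as the square root of the launch power. For $\beta\ne0$ there are capacity bounds for discrete-time models \cite{KYK,SY} and expansions in the Kerr coefficient \cite{RCSeT}. The Gaussian noise model \cite{Poggiolini} predicts, perturbatively, that distant frequencies contribute only logarithmically. Our starting point is the paper of Reznichenko and Terekhov \cite{RT}. They take $W\ll W_a\ll W'$ and $\SNR^{-1}\ll\tb\ll1$, linearize Eq.~(\ref{nlse}) in the noise, and compute the correlators of the recovered signal to first order in $\tb$. The linearization there is formal.

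The mathematical obstacle is that white noise is critical for the NLSE. On a fixed circle, Forlano, Oh and Wang \cite{FOW} solve the renormalized equation locally for noise slightly smoother than white. The preprint \cite{Deya} treats white-noise initial data on a fixed circle in the unforced defocusing case. The theories \cite{Klaus,Kotani} for non-decaying data on the line concern bounded fields without forcing. A capacity theorem needs estimates that hold for a very broad noise and a very long block at the same time.

We prove such estimates for periodic blocks of duration $T$ in the range
\begin{equation}\label{range}
WT\ge S,\qquad W'/W\ge S,\qquad W'T\le\exp(S^{c}),
\end{equation}
where $c>0$ is an absolute constant and $S$ is large. In this range the noise power may exceed the signal power by more than any power of $S$, and the block may be much longer than the dispersive memory $|\beta|LW'$. We fix the peak power and the detector, whose own noise is a fixed multiple of $QL$, see Sec.~\ref{SecModel}. The capacity $C$ then behaves as follows.
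\begin{itemize}
\item For bounded $\tb\neq0$ of either sign, $C\ge(W/2\pi)(\log S-O(1))$ in the range (\ref{range}), uniformly as $\tb\to0$ (Theorem~\ref{ThRate}). In this range the condition $\SNR^{-1}\ll|\tb|$ of \cite{RT} thus guarantees a large capacity.
\item For fixed small $\tb\ne0$ and in the range (\ref{range}), the linearized white-noise channel gives the mutual information per unit time of every allowed input distribution up to $O(S^{-c})$. Moreover $C=(W/2\pi)\log\SNR+O(1)$ (Theorem~\ref{ThExact}).
\item For $\beta=0$, $WT\ge1$ and $W'/W\ge\SNR\log^3\SNR$, the capacity is bounded (Theorem~\ref{ThZero}).
\end{itemize}

The field is not close to the noise-free field, so we expand a different object. In Sec.~\ref{SecFrames} we pass to solutions of the Lax system \cite{ZS}, which we call frames. One component of a frame obeys the linearized NLSE with an error that depends on $W'$ only through $\log W'$. This step is a form of the Hasimoto transformation \cite{Hasimoto,ZT}. Jerrard and Smets \cite{JS} compared rough and smooth solutions of the transformed equation, and Oh and Wang \cite{OW} used Galilean boosts of the Lax system to control separate frequency bands. We borrow both ideas, though not their estimates. In Sec.~\ref{SecProp} we follow a family of frames along the fiber and find the filtered output. The information characteristics are obtained in Sec.~\ref{SecCap}.

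%===================================
\section{Input signal and detector model}\label{SecModel}

All signals have period $T$, and successive blocks are independent uses of the channel. The noise is $\eta=(Q/T)^{1/2}\sum e^{i\omega t}\dot B_\omega(z)$. The sum is over $\omega\in(2\pi/T)\mathbb Z$ with $|\omega|\le W'/2$, and the $B_\omega$ are independent complex Brownian motions with $\E|B_\omega(z)|^2=z$. No filter acts inside the fiber, so the spectrum of $\psi$ broadens freely.

Let $\mathcal X$ be the set of inputs with spectrum in $|\omega|\le W/2$ and $|X(t)|^2\le P$. We call a family of inputs \emph{regular} if $\sup|\partial_t^jX|\le A_j\sqrt P\,W^j$ for all $j$, with $A_j$ independent of $T$ and $Q$. The set $\mathcal X$ is regular by Bernstein's inequality. So are the periodic trains of Gaussian pulses of \cite{RT} with bounded coefficients.

The detector output and the capacity are
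\begin{equation}\label{detector}
Y=h*\psi(L,\cdot)+Z,\qquad C=\frac1T\sup I(X;Y),
\end{equation}
where the supremum is over distributions on $\mathcal X$. The transfer function of $h$ is smooth and even, takes values in $[0,1]$, equals one for $|\omega|\le W/2$, and vanishes for $|\omega|\ge W_a/2$. The detector noise $Z$ is independent white Gaussian noise of density $\nu QL$. Throughout, $P,W,L,\gamma,h$ and $\nu>0$ are fixed. Logarithms are natural.

For $\beta\ne0$ we put $t_0=2\pi/W$ and $x=t/t_0$, measure $z$ in units of $L$, and multiply $\psi$ by $t_0\sqrt{\gamma/(2|\beta|)}$. If $\beta>0$ we also conjugate $\psi$. Then
\begin{equation}\label{snls}
d\psi=ib\,(\psi_{xx}+2\sigma|\psi|^2\psi)\,dz+\ep\,dB,\qquad b=|\tb|,\quad \sigma=-\mathrm{sign}\,\beta,\quad \ep^2=\frac{\tg}{2S},
\end{equation}
for $0\le z\le1$ on a circle of length $\ell=WT/(2\pi)$. We write $B=\sum_ke_kB_k$ with real Brownian motions $B_k$. The $e_k$ run through the functions $(2\ell)^{-1/2}e^{i\omega x}$ and $i(2\ell)^{-1/2}e^{i\omega x}$ with $|\omega|\le N=\pi W'/W$. White noise means $N=\infty$. The detector noise now has density $\nu\ep^2$.

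Fix any $b_0$ and assume $b\le b_0$. Let $\Phi$ solve Eq.~(\ref{snls}) with $\ep=0$ and $\Phi(0)=X$. We need the bounds
\begin{equation}\label{H}
\sup_{z,x}|\partial_x^j\Phi|\le A'_j\qquad(j=0,1,\dots)
\end{equation}
with constants independent of $\ell$.

\begin{lemma}\label{LemH}
(a) If $X$ has spectrum in $[-\pi,\pi]$ and $|X|\le a_0$, with $a_0$ small in terms of $b_0$, then (\ref{H}) holds uniformly in $b\le b_0$, and $A'_0=O(a_0)$.

(b) For a regular family and fixed $\beta\ne0$, (\ref{H}) holds if $|\tb|$ is small in terms of $\tg$ and the $A_j$, or if $\tg$ is small in terms of $\tb$ and the $A_j$.
\end{lemma}

\begin{proof}
Let $\|f\|_{(j)}=\sum_n(1+|n|)^j\|f_n\|_\infty$, where $f=\sum f_n$ is a smooth decomposition into unit frequency bands. For these modulation norms, $\|f\|_{C^j}\lesssim\|f\|_{(j)}\lesssim\|f\|_{C^{j+2}}$ and $\|fg\|_{(j)}\lesssim\|f\|_{(j)}\|g\|_{(0)}+\|f\|_{(0)}\|g\|_{(j)}$. The operators $e^{is\partial_x^2}$ with $|s|\le b_0$ are uniformly bounded \cite{BGOR}. By Duhamel's formula and Gronwall's lemma it suffices to bound $\|\Phi\|_{(0)}$. In case (a) this follows from a continuity argument.

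In case (b), $\phi=(2b/\tg)^{1/2}\Phi$ solves $\phi_z=ib\phi_{xx}+i\sigma\tg|\phi|^2\phi$ with data bounded in every $C^j$. For small $\tg$ the same argument applies. For small $b$, the function $\phi(0)\exp(i\sigma\tg z|\phi(0)|^2)$ solves this equation up to $O(b)$ in $\|\cdot\|_{(0)}$. By Gronwall's lemma $\phi$ stays within $O(b)$ of it.
\end{proof}

%===================================
\section{Stochastic NLSE solution in moving frames}\label{SecFrames}

\subsection{Linearization}

We use the real pairing $\langle f,g\rangle=\re\int\bar fg\,dx$. For a noise-free solution $q_0$ put
\[
\cL_\pm f=if_{xx}+4i\sigma|q_0|^2f\pm2i\sigma q_0^2\bar f .
\]
The linearized equation is $dv=b\cL_+v\,dz+d\widetilde B$, $v(0)=0$, with $q_0=\Phi$ and white $\widetilde B$. Its solution is defined by
\begin{equation}\label{lin}
\langle\varphi,v(1)\rangle=\int_0^1\langle p,d\widetilde B\rangle,\qquad p_z=-b\cL_+^\dagger p,\quad p(1)=\varphi,
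\end{equation}
where $\dagger$ denotes the adjoint. Under (\ref{H}) this Gaussian variable has variance $O(\|\varphi\|_2^2)$.

\begin{theorem}\label{ThLin}
There is an absolute constant $\kappa>0$ with the following property. Assume (\ref{H}) and $0<b\le b_0$. Let $\ep$ be small in terms of $b_0$, $h$ and the $A'_j$, and let $\ep^{-1}\le N,\ell\le\exp(\ep^{-\kappa})$. Then on an extension of the probability space there are a white noise $\widetilde B$ and a real random function $\Theta(x)$ such that
\begin{equation}\label{main}
\sup_x\E\big|e^{-i\Theta}\,h*\psi(1)-h*\big(\Phi(1)+\ep v(1)\big)\big|^2\le\ep^3 .
\end{equation}
The function $\Theta$ is constant on each of at most $\ep^\kappa\ell$ intervals that partition the circle. These intervals are deterministic and do not depend on $X$.
\end{theorem}

The proof takes the rest of this section and Sec.~\ref{SecProp}. We use the scales
\[
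\rho=\ep^{-2\kappa},\qquad M=\rho^{n_0},\qquad R=M^2,\qquad \delta=\ep^{9/10},
\]
so that $\log(N\ell)\le2\sqrt\rho$. The symbol $r^*$ denotes a power of $r$ whose exponent may change from place to place but is absolute. In particular it does not depend on $n_0$ or $\kappa$. For $r\ge\rho$ such a factor absorbs all constants. The integer $n_0\ge2$ is fixed in Sec.~\ref{SecHigh}. After that we take $\kappa$ so small that the finitely many factors $R^*$ below are at most $\ep^{-1/20}$. A quantity is \emph{negligible} if it is $O(\ep^n)$ for every $n$.

We start with a crude bound. For a large absolute constant $A$ put
\[
\mathcal E=\big(\|\psi_x\|_2^2-\sigma\|\psi\|_4^4+A(1+\|\psi\|_2^2)^3\big)^{1/6}.
\]
The noise-free flow conserves $\mathcal E$. By the Gagliardo--Nirenberg inequalities, $\mathcal E^6\gtrsim1+\|\psi\|_{H^1}^2+\|\psi\|_2^6$, and the first two derivatives of $\mathcal E$ along $e_k$ are $O(N^2)$. It\^o's formula therefore shows that the smooth solution of Eq.~(\ref{snls}) is global and that
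\begin{equation}\label{crude}
\E\sup_z\|\psi\|_{H^1}^4\le(N\ell)^*,\qquad \mathbb P\big(\sup_z\|\psi\|_{H^1}\ge e^{\rho/2}\big)\le e^{-\rho}.
\end{equation}

\subsection{Norms in which the noise is small}

For $f=\int\hat f(\omega)e^{i\omega x}d\omega$ put
\[
\|f\|_\cA=\|\hat f\|_1,\qquad \|f\|_\cF=\|\hat f\|_\infty+e^{-\rho}\|\hat f\|_2 .
\]
On an interval $I$ of length $r\ge\rho$ we take the infimum over extensions, and we write $O_\cA$ and $O_\cF$ for the corresponding bounds. Both norms are invariant under conjugation and under multiplication by $e^{i\omega x}$. The embeddings $C^1\subset\cA\subset L^\infty\subset\cF$ have norms at most $r^*$. Further,
\begin{equation}\label{alg}
\|fg\|_\cA\le\|f\|_\cA\|g\|_\cA,\qquad \|fg\|_\cF\le\|f\|_\cA\|g\|_\cF,\qquad \Big\|\int_y^xf\Big\|_\cA\le r^*\|f\|_\cF .
\end{equation}
The first two bounds are Young's inequality. For the third, the part of $f$ with $|\omega|\le1$ is bounded, so its primitive is in $C^1$. For the rest, splitting at $|\omega|=e^{2\rho}$ gives $\int_{|\omega|>1}|\hat f/\omega|\,d\omega\lesssim\rho\|f\|_\cF$. Also $|\int\varphi f|\lesssim\|\varphi\|_\cA\|f\|_\cF$ when $\varphi$ is supported in $I$.

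Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\int\chi=1$. Put $\chi_y=\chi(\cdot-y)$ and
\[
G(f;y,\omega)=\Big|\int\chi_y\,e^{-i\omega x}f\,dx\Big| .
\]
Suppose $G(f;y,\omega)\le\delta$ for all $\omega$ and all $y$ within distance one of $I$. Integrating $\chi_yf$ over these $y$ gives an extension of $f$. Hence
\begin{equation}\label{GF}
\|f\|_\cF\le r^*\delta,
\end{equation}
provided that the $L^2$ norm of $f$ near $I$ is $O(e^{\rho/2})$.

\subsection{Exact equation for the frame}

For real $\omega$ let $\psi^\omega(z,x)=e^{-i\omega x-ib\omega^2z}\psi(z,x+2b\omega z)$. This Galilean boost solves Eq.~(\ref{snls}) with the $e_k$ boosted in the same way. We keep the notation $e_k$ and $dB$ for the boosted noise. Let $q=\psi^\omega$, and let $q_0$ be either $\Phi^\omega$ or $0$. The Lax matrices are
\[
U[q]=\begin{pmatrix}0&q\\-\sigma\bar q&0\end{pmatrix},\qquad
V[q]=i\begin{pmatrix}\sigma|q|^2&q_x\\ \sigma\bar q_x&-\sigma|q|^2\end{pmatrix}.
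\]
We write $U,V$ for $U[q],V[q]$ and $U_0,V_0$ for $U[q_0],V[q_0]$. A \emph{frame with centre $y$} is a matrix
\[
K(z,x)=\begin{pmatrix}\alpha&w\\-\sigma\bar w&\bar\alpha\end{pmatrix},\qquad|\alpha|^2+\sigma|w|^2=1,
\]
that solves $K_z=b(VK-KV_0)$ at $x=y$ and $K_x=UK-KU_0$ for all $x$. The second equation reads
\begin{equation}\label{xeq}
\alpha_x=\sigma(w\bar q_0-q\bar w),\qquad w_x=q\bar\alpha-\alpha q_0 .
\end{equation}
Put $E_k=K^{-1}U[e_k]K$, and define $\Xi_k$ and $\Upsilon_k$ by
\begin{equation}\label{Xi}
\partial_x\Xi_k=[U_0,\Xi_k]+E_k,\qquad\partial_x\Upsilon_k=[U_0,\Upsilon_k]+E_k\Xi_k,\qquad\Xi_k(y)=\Upsilon_k(y)=0 .
\end{equation}
We denote the first row of $\Xi_k$ by $(i\vartheta_k/2,\ \xi_k)$. Here $\vartheta_k$ is real.

\begin{lemma}\label{LemExact}
A frame satisfies
\begin{equation}\label{dK}
dK=b(VK-KV_0)\,dz+\ep\sum_kK\Xi_k\,dB_k+\ep^2\sum_kK\Upsilon_k\,dz .
\end{equation}
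With $u=w\bar\alpha$ and $n=1-2\sigma|w|^2$ we have
\begin{gather}
u_x=\bar\alpha^2q-\sigma w^2\bar q-nq_0,\label{ux}\\
du=b(\cL_-u+\cN)\,dz+d\cM,\qquad\cN=2i\sigma(w^2\bar q)_x-4i\sigma q_0\bar ww_x,\label{du}
\end{gather}
where $d\cM=\ep\sum_k(n\xi_k-i\vartheta_ku)\,dB_k+\ep^2u_I\,dz$ and $\cM(0)=0$. Suppose that $K$ and the transfer matrices of $U_0$ are $O(1)$ on an interval of length $r\in[\rho,\ell]$ containing $y$. Then on this interval
\begin{equation}\label{noise}
\sum_k|\Xi_k|^2+\Big|\sum_k\Upsilon_k\Big|+|u_I|\le r^* .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $K(z,x)$ is a smooth function of $q(z)$, $q_0(z)$ and $K(z,y)$. Replacing $q$ by $q+se_k$ changes it to $K(1+s\Xi_k+s^2\Upsilon_k+\dots)$. This gives the last two terms of (\ref{dK}) by It\^o's formula. The drift $\dot q$ of $q$ obeys the zero curvature relation $U[\dot q]=b(V_x-[U,V])$, and likewise for $q_0$. Hence both the remaining drift of $K$ and $b(VK-KV_0)$ solve
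\[
\dot K_x=U\dot K-\dot KU_0+U[\dot q]K-KU[\dot q_0].
\]
They agree at $x=y$, which proves (\ref{dK}).

Eq.~(\ref{ux}) follows from (\ref{xeq}). The first term of (\ref{dK}) contributes to $u_z/b$ the expression
\[
i(\bar\alpha^2q_x+\sigma w^2\bar q_x)-inq_{0x}+2i\sigma|q_0|^2u .
\]
Put $\mathcal J=\bar\alpha^2q+\sigma w^2\bar q=u_x+nq_0+2\sigma w^2\bar q$. By (\ref{xeq}),
\begin{align*}
\bar\alpha^2q_x+\sigma w^2\bar q_x&=\mathcal J_x-2\sigma q_0(\bar\alpha\bar wq-\alpha w\bar q),\\
n_x&=-2\sigma(\bar\alpha\bar wq+\alpha w\bar q-\bar uq_0-u\bar q_0).
\end{align*}
So this contribution equals
\[
iu_{xx}+2i\sigma(w^2\bar q)_x-4i\sigma q_0\bar\alpha\bar wq+2i\sigma q_0^2\bar u+4i\sigma|q_0|^2u .
\]
Substituting $\bar\alpha\bar wq=\bar ww_x+\bar uq_0$ gives $\cL_-u+\cN$. The other terms of $du$ form $d\cM$, in which $u_I$ is linear in $\sum\Upsilon_k$ and quadratic in the $\Xi_k$.

The entries of $\Xi_k(x)$ are integrals of $e_k$ and $\bar e_k$ against bounded functions, so Bessel's inequality bounds $\sum|\Xi_k|^2$. The sum $\sum\Upsilon_k$ is a double integral of bounded functions against the kernels $\sum e_k(x')e_k(x'')$, $\sum e_k(x')\bar e_k(x'')$ and their conjugates. The first kernel vanishes. The second is a Dirichlet kernel up to a phase, and its $L^1$ norm over a period is $O(\log N\ell)$. This proves (\ref{noise}).
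\end{proof}

The rapid phase rotation produced by $|q|^2$ has cancelled in $u$. Both terms of $\cN$ are of the kind controlled by (\ref{alg}).

\subsection{Frames of a detuned signal}

The signal is not small, but after a large boost it oscillates and its frame is almost diagonal.

\begin{lemma}\label{LemWKB}
Let $|\omega|\ge\rho$, and let $F$ satisfy $\sup|\partial_x^jF|\le A_j'$ for all $j$. There is a matrix $\Gamma(x)$ of the same form as $K$, with entries $\alpha_\circ$ and $w_\circ=e^{-i\omega x}\mu\bar\alpha_\circ$, such that $\mu$, $\partial_x\alpha_\circ$ and all their derivatives are $O(1/|\omega|)$, and such that the following holds. Suppose that on an interval of length $r\in[\rho,20R]$ containing $y$ we have $\|q-e^{-i\omega x}F\|_\cF\le\delta_1$, with $\ep^2\le\delta_1\le\ep^{1/2}$. Then every solution of $\Psi_x=U[q]\Psi$ is
\[
\Psi=\Gamma\,\big(1+O_\cA(r^*\delta_1)\big)\,\Gamma(y)^{-1}\Psi(y).
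\]
\end{lemma}

\begin{proof}
Put $\mu_0=0$ and $\mu_{j+1}=(i/\omega)(F+\sigma\bar F\mu_j^2-\partial_x\mu_j)$. By induction $\mu_{j+1}-\mu_j=O(|\omega|^{-j-1})$ with all derivatives. Take $\mu=\mu_j$ with $j$ fixed so that $\rho^{-j}\le\ep^3$. Define $F_\circ$ by the real-linear equation $F_\circ+\sigma\bar F_\circ\mu^2=\mu_x-i\omega\mu$. Then $F_\circ=F+O(\ep^3)$.

Let $\partial_x\bar\alpha_\circ=-\sigma\bar F_\circ\mu\bar\alpha_\circ$. Substitution gives $\Gamma_x=U[e^{-i\omega x}F_\circ]\Gamma$. The determinant $|\alpha_\circ|^2(1+\sigma|\mu|^2)$ is therefore constant, and we normalize it to one. The matrix $\Gamma^{-1}\Psi$ solves a linear equation with coefficient $\Gamma^{-1}U[q-e^{-i\omega x}F_\circ]\Gamma=O_\cF(r^*\delta_1)$. By (\ref{alg}) its Picard series converges in $\cA$ and gives the claim.
\end{proof}

%===================================
\section{Noise propagation and output signal filtering}\label{SecProp}

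\subsection{Two families of frames}

\emph{Signal frames} compare $\psi$ with $\Phi$. Fix $\Omega\in[\rho,\rho+1]\cap(2\pi/\ell)\mathbb Z$ and take the periodic fields $q=\psi^\Omega$ and $q_0=\Phi^\Omega$. The centres $y$ are equally spaced on the circle, with spacing between $R/2$ and $R$. Each frame starts from $K(0,\cdot)=1$ and is considered on the interval $|x-y|\le5R$. Put
\[
\lambda_y=\frac{\int\chi_y\alpha}{|\int\chi_y\alpha|},\qquad\Lambda_y=\mathrm{diag}(\lambda_y,\bar\lambda_y),\qquad f_y=\bar\lambda_y^2\,q-q_0 .
\]

\emph{Probe frames} travel with the high frequency components of the noise. For $\omega,y\in e^{-\rho}\mathbb Z$ with $M\le|\omega|\le e^\rho$ and $0\le y\le\ell$, take $q=\psi^\omega$ and $q_0=0$ on the interval $|x-y|\le\rho$. The initial value is $K(0,y)=\Gamma(y)$, with $\Gamma$ from Lemma~\ref{LemWKB} for $F=X$.

Let $\tau$ be the first $z$ at which one of the following inequalities becomes an equality, with $\tau=1$ if this does not happen.
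\begin{itemize}
\item[(i)] $\|\psi\|_{H^1}\le e^{\rho/2}$.
\item[(ii)] For each signal frame, $|\int\chi_yK-\Lambda_y|\le\delta$, and $G(f_y;x,\omega)\le\delta$ for $|x-y|\le6R$ and all $\omega$.
\item[(iii)] For each probe frame, $|\int\chi_yw|\le\delta$.
\item[(iv)] Each martingale listed below has norm at most $\rho\sqrt{\mathcal V}$. Here $\mathcal V$ is the deterministic bound on its quadratic variation that we derive from (i)--(iii).
\end{itemize}
The list consists of the martingale part of $\cM$ for every frame, normed in $L^2$ of the frame's interval. It also contains the martingale parts of the processes $\int\chi_yg_{11}$, $\cM'$ and $s$, which are introduced below for signal frames. It has at most $e^{4\rho}$ members.

A continuous Hilbert space valued martingale with quadratic variation at most $\mathcal V$ reaches the norm $\rho\sqrt{\mathcal V}$ with probability at most $4e^{-\rho^2/4}$ \cite{KS}. Together with (\ref{crude}), this shows that (i) or (iv) stops the process with probability at most $2e^{-\rho}$. We shall prove that for $z\le\tau$ conditions (ii) and (iii) hold with $\delta/2$ in place of $\delta$. They hold with negligible or $O(\rho^*\ep^2)$ left-hand sides at $z=0$, so by continuity
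\begin{equation}\label{tau}
\mathbb P(\tau<1)\le2e^{-\rho}.
\end{equation}

\subsection{High frequencies}\label{SecHigh}

Consider a probe frame at $z\le\tau$. Its interval lies within the range of (ii) for some signal frame. By (\ref{GF}), $q=e^{-i\omega x}F+O_\cF(\rho^*\delta)$, where $F$ is a translate of $\Phi(z)$ times a constant phase. Lemma~\ref{LemWKB} gives $K=\Gamma(1+O_\cA(\rho^*\delta))K^0$, with $K^0$ independent of $x$.

The integral $\int\chi_yw_\circ$ is negligible, while $|\int\chi_y\alpha_\circ|$ is close to one. So (iii) implies $|K^0_{12}|\le\rho^*\delta(1+|K^0_{12}|)$. Thus $K^0$ is a diagonal unitary matrix up to $O(\rho^*\delta)$. We absorb the diagonal matrix into $\Gamma$, which preserves its form, and obtain
\begin{equation}\label{probe}
\alpha=\alpha_\circ+O_\cA(\rho^*\delta),\qquad m:=w/\bar\alpha=e^{-i\omega x}\mu+O_\cA(\rho^*\delta).
\end{equation}
In particular (\ref{noise}) applies, and (iv) gives $\|\cM\|_2\le\rho^*\ep$.

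Write $f\simeq f'$ if $f-f'$ is the sum of two terms: $e^{-i\omega x}$ times a function with bounded derivatives of all orders, and an error $O_\cF(\rho^*(\delta/M+\delta^2))$. The first term is negligible when paired with a smooth test function of unit scale. Put $\lambda=\bar\alpha_\circ(y)$, so that $|\lambda|$ is close to one. Both $\mu$ and $\bar\alpha_\circ-\lambda$ are $O_\cA(\rho^*/M)$. Expanding (\ref{probe}) with the help of (\ref{alg}) gives
\begin{equation}\label{simeq}
w^2\bar q\simeq0,\qquad w=\bar\alpha m\simeq\lambda m,\qquad u=\bar\alpha^2m\simeq\lambda^2m,\qquad q=m_x-\sigma\bar qm^2\simeq m_x .
\end{equation}

Let $\varphi$ be $\chi_y$ or $\chi_y'$, possibly multiplied by $i$. For $z_1\le\tau$ put $p=e^{ib(z-z_1)\partial_x^2}\varphi$. This function has bounded Schwartz norms centred at $y$, so we may cut it off smoothly to the interval at a negligible cost. Pair Eq.~(\ref{du}), where $q_0=0$, with $p$ and integrate up to $z_1$. The linear term cancels. At $z=0$ we have $u\simeq0$, by Lemma~\ref{LemWKB} with $\delta_1=\ep^2$. The noise term is integrated by parts in $z$. With (\ref{simeq}) we find
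\[
|\langle\varphi,u(z_1)\rangle|\le\rho^*(\ep+\delta/M+\delta^2).
\]
By (\ref{simeq}) the same bound holds for $|\int\chi_yw|$ and for $|\int\chi_yq|=G(\psi;y+2b\omega z_1,\omega)$.

We now fix $n_0$ larger than the exponent of $\rho$ in this bound. The bound is then at most $\delta/8$, which improves (iii). By (i), $G(\psi;y,\omega)$ has Lipschitz constant $O(e^{\rho/2})$ in $y$ and $\omega$, and it is $O(e^{\rho/2}/|\omega|)$. So we can pass from the grid to all points:
\begin{equation}\label{high}
G(\psi(z);y,\omega)\le\delta/6\qquad\text{for } z\le\tau,\ |\omega|\ge M\text{ and all }y .
\end{equation}

\subsection{Low frequencies}

Consider a signal frame at $z\le\tau$, and omit the index $y$ where possible. By (\ref{GF}), $f=O_\cF(R^*\delta)$. We have $\Lambda^{-1}K=\Psi\Psi_0^{-1}$, where $\Psi_x=U[q_0+f]\Psi$ and $\partial_x\Psi_0=U_0\Psi_0$. Lemma~\ref{LemWKB} with $\omega=\Omega$ shows that the transfer matrices of $U_0$ are bounded. It also gives
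\[
\Lambda^{-1}K=\Gamma K^0\Gamma^{-1}+O_\cA(R^*\delta|K^0|)
\]
with $K^0$ independent of $x$. The linear map $K^0\mapsto\int\chi_y\Gamma K^0\Gamma^{-1}$ fixes the identity and differs by $O(1/\rho)$ from conjugation by $\Gamma(y)$. So it has a bounded inverse, and (ii) yields
\begin{equation}\label{near}
K=\Lambda\big(1+O_\cA(R^*\delta)\big).
\end{equation}
Thus (\ref{noise}) applies and $\|\cM\|_2\le R^*\ep$. By (\ref{xeq}), $w_x=O_\cF(R^*\delta)$. Hence
\begin{equation}\label{N}
w^2\bar q=O_\cF(R^*\delta^2),\qquad q_0\bar ww_x=O_\cF(R^*\delta^2).
\end{equation}

We next recover the field from $u$. Define a real-linear operator $\cR$ by
\[
\cR u=u_x+i\vartheta q_0,\qquad\vartheta_x=4\sigma\,\im(u\bar q_0),\qquad\int\chi_y\vartheta=0 .
\]
By (\ref{near}), $w=\lambda u+O_\cA(R^*\delta^2)$. Then (\ref{xeq}) gives $\bar\lambda\alpha_x=i\vartheta_x/2+O_\cF(R^*\delta^2)$. The constant of integration is fixed by $\int\chi_y\bar\lambda\alpha>0$ and $|\alpha|^2=1-\sigma|w|^2$. Inserting the result into (\ref{ux}), we obtain
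\begin{equation}\label{recover}
\alpha=\lambda\big(1+i\vartheta/2+O_\cA(R^*\delta^2)\big),\qquad f=\cR u+O_\cF(R^*\delta^2).
\end{equation}

Call $\varphi$ \emph{admissible} if it is supported in $|x-y|\le3R$ and $\sup|\partial_x^j\varphi|=O_j(R^*M^j)$, with the exponent of $R$ independent of $j$. If $\varphi$ is admissible, then $\langle\varphi,\vartheta\rangle$ and $\langle\varphi,\cR u\rangle$ are pairings of $u$ with admissible functions. Indeed, for real $\varphi$ we may replace $\varphi$ in $\int\varphi\vartheta$ by $\varphi-\chi_y\int\varphi$, whose primitive is admissible, and integrate by parts.

\begin{lemma}\label{LemLoc}
Let $p_z=-b\cL_\pm^\dagger p$ on the circle, with $p(z_1)=\varphi$ admissible. Then $\|\partial_x^jp\|_2=O_j(R^*M^j)$. Outside $|x-y|\le4R$, the function $p$ is negligible in every Sobolev norm.
\end{lemma}

\begin{proof}
Put $[p]_j=\sum_{i\le j}M^{-i}\|\partial_x^ip\|_2$. The $i$-th derivatives of the coefficients of $\cL_\pm$ are $O(M^i)$. So the energy estimate and Gronwall's lemma give $[p]_j\lesssim[\varphi]_j$.

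Let $\zeta_1$ be a cutoff of scale $R$ that vanishes near $|x-y|\le3R$. Then $\zeta_1p$ has zero data and solves the same equation with a source proportional to $[\partial_x^2,\zeta_1]p$. Hence $\sup_z[\zeta_1p]_j\lesssim(M/R)\sup_z[\zeta_2p]_{j+1}$, where $\zeta_2$ is a slightly wider cutoff of the same kind. Since $M/R=1/M$, iteration gains any power of $\ep$.
\end{proof}

Let $\zeta$ be a cutoff of scale $R$, supported in the frame's interval and equal to one for $|x-y|\le4R$. Pair Eq.~(\ref{du}) with $\zeta p$, where $p$ corresponds to $\cL_-$. Using $u(0)=0$, Eq.~(\ref{N}) and the bound on $\cM$, we get
\begin{equation}\label{weak}
|\langle\varphi,u(z_1)\rangle|\le R^*(\ep+\delta^2)\le R^*\ep\qquad\text{for all admissible }\varphi\text{ and }z_1\le\tau .
\end{equation}
By (\ref{recover}) it follows that $|\int\chi_yK-\Lambda|\le R^*\ep$. It also follows that $G(f_y;x,\omega)\le R^*\ep$ for $|x-y|\le R$ and $|\omega|\le2M$. For $|\omega|>2M$ we use (\ref{high}), since $G(q_0;x,\omega)$ is then negligible. Therefore
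\begin{equation}\label{inner}
G(f_y;x,\omega)\le\delta/4\qquad\text{for }|x-y|\le R\text{ and all }\omega .
\end{equation}

To reach $|x-y|\le6R$ we must compare the phases of neighbouring frames, also where the signal vanishes. Let $K'$ be the frame with an adjacent centre $y'$, and put $g=K^{-1}K'$. In (\ref{dK}) the matrix $V$ cancels, and
\[
dg_{11}=-2i\sigma b\,\re(\bar q_{0x}g_{12})\,dz+\text{noise terms}.
\]
By (\ref{noise}) and (iv), the noise terms contribute $O(R^*\ep)$ to $\int\chi_yg_{11}$. By (\ref{near}) and (\ref{recover}),
\[
g_{12}=\bar\lambda\lambda'u'-\lambda\bar\lambda'u+O(R^*\delta^2),\qquad
g_{11}=\bar\lambda\lambda'\big(1+i(\vartheta'-\vartheta)/2\big)+O(R^*\delta^2).
\]
The first formula and (\ref{weak}) give $\int\chi_yg_{11}=1+O(R^*\ep)$. The second formula and (\ref{weak}) give $\int\chi_yg_{11}=\bar\lambda\lambda'+O(R^*\ep)$. Hence
\begin{equation}\label{phase}
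|\lambda_y-\lambda_{y'}|\le R^*\ep .
\end{equation}
Now $f_y-f_{y'}=(\bar\lambda_y^2-\bar\lambda_{y'}^2)q$, and $G(q;\cdot,\cdot)=O(1)$. A bounded number of steps between adjacent centres therefore extends (\ref{inner}) to $|x-y|\le6R$, with the bound $\delta/2$. This improves (ii) and proves (\ref{tau}).

\subsection{Averaging of the detector}

We first check that $\cR$ turns solutions of $u_z=b\cL_-u$ into solutions of the linearized NLSE, up to a phase. For such $u$,
\[
\partial_z\im(u\bar q_0)=b\,\partial_x\re(u_x\bar q_0-u\bar q_{0x}).
\]
So $\vartheta_z=b\vartheta_1+s_0$, where $\vartheta_1=4\sigma\re(u_x\bar q_0-u\bar q_{0x})$ and $s_0=-b\int\chi_y\vartheta_1$. Direct differentiation gives
\begin{multline*}
b^{-1}\big((\cR u)_z-is_0q_0\big)-\cL_+\cR u\\
=4i\sigma\big[(|q_0|^2)_xu-q_0^2\bar u_x-q_0q_{0x}\bar u\big]+(i\vartheta_1+\vartheta_{xx})q_0+2\vartheta_xq_{0x}.
\end{multline*}
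The right-hand side vanishes, because $\vartheta_x=-2i\sigma(u\bar q_0-\bar uq_0)$ and $i\vartheta_1+\vartheta_{xx}=4i\sigma(\bar u_xq_0-u\bar q_{0x})$.

Next we identify the noise. Let $\xi_k^0$ be defined like $\xi_k$, with $E_k$ replaced by $U[\bar\lambda^2e_k]$. In components, Eq.~(\ref{Xi}) then says that $\cR\xi_k^0=\bar\lambda^2e_k+is_kq_0$, with real constants $s_k$ ($k\ge1$). Bessel's inequality gives $\sum s_k^2\le R^*$. By (\ref{near}) and Bessel's inequality,
\[
d\cM=\ep\sum_k\xi_k^0\,dB_k+d\cM',
\]
where $\cM'$ has quadratic variation at most $R^*\ep^2\delta^2$ and drift $O(R^*\ep^2)$. Put $s(z)=\int_0^z(s_0\,dz+\ep\sum s_k\,dB_k)$. By (iv) and (\ref{weak}), $\|\cM'\|_2\le R^*\ep\delta$ and $|s|\le R^*\ep$.

The function $iq_0$ solves the linearized NLSE. Therefore $\tilde v=\cR u-isq_0$ satisfies
\begin{equation}\label{vt}
d\tilde v=b\cL_+\tilde v\,dz+\ep\bar\lambda^2dB+\cR(b\cN\,dz+d\cM'),\qquad\tilde v(0)=0 .
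\end{equation}
By (\ref{recover}) it is the noise part of the field after removal of a phase:
\begin{equation}\label{vt2}
\tilde v=e^{-is}\bar\lambda^2q-q_0+O_\cF(R^*\delta^2).
\end{equation}

Complete $B$ to a white noise $B_\infty$ by adding independent modes. In the boosted variables put $d\widetilde B=\bar\lambda(z,x)^2dB_\infty$, where $\lambda(z,x)=\lambda_y(\min(z,\tau))$ and $y$ is the centre nearest to $x$. This multiplication is an adapted unitary operator. By L\'evy's theorem $\widetilde B$ is a white noise. Let $v$ be the solution (\ref{lin}) driven by it.

Take an admissible $\varphi$ and the corresponding $p$ for $\cL_+$, with $z_1=1$. Pair (\ref{vt}) with $\zeta p$. The last term contributes $O(R^*\delta^2)$. The noise term is $\ep\int\langle\zeta p,\bar\lambda_y^2dB\rangle$, and we change it to $\ep\int\langle p,d\widetilde B\rangle$ in three steps. Replacing $B$ by $B_\infty$ is negligible in mean square, by Lemma~\ref{LemLoc} and $N\ge1/\ep$. Replacing $\lambda_y$ by $\lambda(z,x)$ up to time $\tau$ costs $R^*\ep^4$ in mean square, by (\ref{phase}). Removing $\zeta$ is negligible. With (\ref{vt2}) we obtain, at $z=1$,
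\begin{equation}\label{tested}
\E\,\mathbf 1_{\{\tau=1\}}\big\langle\varphi,\ e^{-is_y}\bar\lambda_y^2\psi^\Omega-\Phi^\Omega-\ep v^\Omega\big\rangle^2\le R^*\delta^4\le\ep^{7/2},
\end{equation}
where $s_y$ is the process $s$ of the frame with centre $y$.

On $\{\tau=1\}$ put $e^{i\Theta(x)}=e^{is_y(1)}\lambda_y(1)^2$, where $y$ is the centre nearest to $x-2b\Omega$. Otherwise put $\Theta=0$. There are at most $2\ell/R\le\ep^\kappa\ell$ centres.

The function $h(x-\cdot)$, boosted and smoothly cut off to $|\cdot-y|\le3R$, is admissible, and so is its multiple by $i$. Since $h$ is a Schwartz function, the discarded tail is negligible against $\Phi$ and, in mean square, against $v$. It is also negligible against $\psi$. Indeed, a local Fourier expansion of a test function $\varphi$ gives $|\int\varphi\psi|\lesssim\|\varphi\|_{W^{2,1}}\sup G(\psi;\cdot,\cdot)$, and $G=O(1)$ by (ii). So (\ref{tested}) bounds the part of (\ref{main}) that comes from $\{\tau=1\}$. The remaining part is negligible by (\ref{crude}), (\ref{tau}) and the Cauchy--Schwarz inequality. Theorem~\ref{ThLin} is proved. \qed

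%===================================
\section{Correlators, mutual information and channel capacity}\label{SecCap}

\subsection{Comparison with the Gaussian channel}

The linearized channel is $Y_\lin=h*(\Phi(1)+\ep v(1))+Z$. Given $X$ its output is Gaussian, and by (\ref{lin}) the correlators are
\[
\E\,\langle\varphi_1,v(1)\rangle\langle\varphi_2,v(1)\rangle=\frac12\int_0^1\langle p_1,p_2\rangle\,dz .
\]
This channel does not involve $W'$. It is the model from which the correlator approach of \cite{RT} starts. We denote its capacity by $C_\lin$.

For a random signal $D$ independent of $Z$, put $J(D)=I(D;D+Z)$. Suppose $D$ takes values in a subspace of complex dimension $n_a$, and let $0<\theta\le1/2$. Then for any other random signal $D'$,
\begin{equation}\label{J}
J(D')\le J(D)+2\theta n_a+\frac{\E\|D'-D\|_2^2}{\theta\nu\ep^2}.
\end{equation}
To prove this, split $Z=Z_1+Z_2$ into independent parts carrying the fractions $1-\theta$ and $\theta$ of the variance. Data processing gives $J(D')\le I(D;D+Z_1)+I(D'-D;D'-D+Z_2)$. Adding independent noise increases entropy, so the first term is at most $J(D)-n_a\log(1-\theta)$. The second is at most the signal energy divided by the noise density.

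Now let $X$ have any distribution on inputs that obey (\ref{H}), and assume the hypotheses of Theorem~\ref{ThLin}. Its construction is measurable in $X$, and $\widetilde B$ is white conditionally on $X$. Put $D=h*\psi(1)$ and $D_\lin=h*(\Phi(1)+\ep v(1))$. Both lie in a space of dimension $n_a=O(\ell)$, and
\[
I(X;Y)=J(D)-J(D\,|\,X),\qquad I(X;Y_\lin)=J(D_\lin)-J(D_\lin|\,X).
\]

Round $\Theta$ modulo $2\pi$ to accuracy $\ep^2$, and call the result $\hat\Theta$. Its entropy is $O(\ell\ep^\kappa\log\ep^{-1})$. Conditioning on $\hat\Theta$ changes each of the four terms above by at most this entropy. Given $\hat\Theta$, multiplication by $e^{-i\hat\Theta}$ is a fixed unitary map, so it does not change $J$. By (\ref{main}), $\E\|e^{-i\hat\Theta}D-D_\lin\|_2^2=O(\ell\ep^3)$. We apply (\ref{J}) conditionally, in both directions, with $\theta=\ep^{1/2}$. This gives
\begin{equation}\label{compare}
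|I(X;Y)-I(X;Y_\lin)|=O(\ell\,\ep^\kappa\log\ep^{-1}).
\end{equation}
Finally, $\E\|h*v(1)\|_2^2=O(\ell)$. So (\ref{J}) with $\theta=1/2$ gives
\begin{equation}\label{D0}
I(X;Y_\lin)=J(D_0)+O(\ell),\qquad D_0=h*\Phi(1).
\end{equation}

\subsection{Capacity for nonzero dispersion}

We take $c=\kappa/3$. For large $S$, the range (\ref{range}) then implies the conditions on $N$ and $\ell$ in Theorem~\ref{ThLin}.

\begin{theorem}\label{ThRate}
Fix $P,W,L,\gamma,h,\nu$ and $b_0$. There are constants $A$ and $S_0$ such that, whenever $0<|\tb|\le b_0$, $S\ge S_0$ and (\ref{range}) holds,
\[
C\ \ge\ \frac{W}{2\pi}\Big(\log\big(|\tb|\,\SNR\big)-A\Big).
\]
\end{theorem}

\begin{proof}
We use the inputs of Lemma~\ref{LemH}(a) with a small fixed $a_0$. They belong to $\mathcal X$ if $a_0^2\le\tg/(2b_0)$. The constants in (\ref{compare}) and (\ref{D0}) are then uniform in $b$. The input band contains $n_1=\ell+O(1)$ modes.

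Start from independent standard complex Gaussian coefficients in the orthonormal Fourier basis of this band. Condition on the event that $|\re X|\le1$ and $|\im X|\le1$ on a grid of $O(\ell)$ points with spacing at most $1/10$. By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian probability of an intersection of symmetric slabs is at least the product of their probabilities. So this event has probability $e^{-O(\ell)}$. On it, Bernstein's inequality gives $\sup|X|\le2$. After multiplication by $a_0/2$ we have an allowed input with density at most $e^{O(\ell)}$. Its differential entropy is therefore at least $-O(\ell)$.

By Duhamel's formula, $X\mapsto\Phi(1)-e^{ib\partial_x^2}X$ has Lipschitz constant $O(a_0^2)\le1/2$ in $L^2$ on these inputs. Let $\Pi$ be the projection on the input band. Then $X\mapsto\Pi D_0$ shrinks distances by at most a factor of two. The nearest point estimate of $X$ from $\Pi(D_0+Z)$ thus has error at most $4\|\Pi Z\|_2$, with mean square at most $16n_1\nu\ep^2$. The Gaussian bound on the conditional entropy of $X$ gives
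\[
J(D_0)\ge n_1\log\ep^{-2}-O(\ell)=\ell\log S-O(\ell).
\]
The theorem follows from (\ref{compare}), (\ref{D0}) and $\ell/T=W/(2\pi)$.
\end{proof}

\begin{theorem}\label{ThExact}
Fix $P,W,L,\gamma,h,\nu$, a regular family of inputs, and $\beta\ne0$. Assume that $|\tb|$ or $\tg$ is small in the sense of Lemma~\ref{LemH}(b). Then, as $\SNR\to\infty$,
\[
\frac1T\,\big|I(X;Y)-I(X;Y_\lin)\big|=O(\SNR^{-c}),
\]
uniformly in the range (\ref{range}) and over all distributions on the family. If the family is $\mathcal X$, then
\[
C=C_\lin+O(\SNR^{-c})=\frac{W}{2\pi}\log\SNR+O(1).
\]
\end{theorem}

\begin{proof}
The first assertion is (\ref{compare}), and it implies $C=C_\lin+O(\SNR^{-c})$. The lower bound on $C$ is Theorem~\ref{ThRate}.

For the upper bound, note that $\mathcal X$ lies in a ball of radius $O(\sqrt\ell)$ in $\mathbb C^{n_1}$. So it has an $\ep\sqrt\ell$-net, contained in $\mathcal X$, of cardinality $(O(1)/\ep)^{2n_1}$. By (\ref{H}) the map $X\mapsto D_0$ is Lipschitz in $L^2$, uniformly in $\ell$. Replace $X$ by the nearest point of the net and apply (\ref{J}) with $\theta=1/2$. This gives $J(D_0)\le n_1\log\ep^{-2}+O(\ell)$, and (\ref{D0}) finishes the proof.
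\end{proof}

\subsection{Capacity for zero dispersion}

Here we return to the variables of Eq.~(\ref{nlse}).

\begin{theorem}\label{ThZero}
Fix $P,W,L,\gamma,h,\nu$. Let $\beta=0$, $WT\ge1$ and $W'/W\ge\SNR\log^3\SNR$. Then, as $\SNR\to\infty$,
\[
C\le\Big(\frac{W_a}{2\pi}+\frac1T\Big)\log\Big(1+\frac1\nu+o(1)\Big).
\]
\end{theorem}

\begin{proof}
Fix $X$. Let $n'$ be the number of noise modes and put $Q'=Qn'/T$. For each $t$, the field solves an ordinary stochastic equation driven by a complex Brownian motion of variance $Q'z$. In particular $\E|\psi(L,t)|^2\le P+Q'L$.

The mean is given by Mecozzi's formula \cite{Mecozzi}, which we recall. Put $f(z)=\cosh(z\sqrt{-i\gamma Q'})$. The function $\psi f^{-2}\exp\big(-f'|\psi|^2/(Q'f)\big)$ solves the backward Kolmogorov equation and equals $\psi$ at $z=0$. Since $\re(f'\bar f)'=|f'|^2\ge0$, the exponential has modulus at most one. So this function gives the mean, and
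\[
|\E\psi(L,t)|\le\frac{\sqrt P}{|f(L)|^2}\le\frac{\sqrt P}{\sinh^2\sqrt{\gamma Q'L^2/2}} .
\]
We have $\gamma Q'L^2\ge(\tg/2)\log^3\SNR$. Hence the mean field has energy $o(QL\cdot WT)$.

For the fluctuations, expand $\psi(L,t)-\E\psi(L,t)$ in the Wiener chaos of its driving Brownian motion. Let $F_j(t)$, $j\ge1$, be the kernels, normalized so that $\sum_j\|F_j(t)\|^2$ is the variance. The Brownian motions at $t$ and $t'$ have the real correlation coefficient $\varrho(t-t')=\frac1{n'}\sum_\omega e^{i\omega(t-t')}$. The covariance of the output is therefore
\[
\sum_{j\ge1}\varrho(t-t')^j\,\big(F_j(t),F_j(t')\big).
\]
The Fourier coefficients of $\varrho^j$ form a convolution power of the uniform distribution on $n'$ points, so they lie in $[0,1/n']$. By Parseval's identity, each orthonormal Fourier coefficient of $\psi(L)$ has variance at most
\[
\frac{T}{n'}(P+Q'L)=QL+\frac{PT}{n'}=QL\,(1+o(1)).
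\]

The detector passes at most $n_a=W_aT/(2\pi)+1$ modes. Their total mean energy is at most $n_aQL(1+o(1))$, uniformly in $X$. Shannon's bound for the additive noise $Z$ completes the proof.
\end{proof}

%===================================
\section{Concluding remarks}

Take, for example, $W'/W=\SNR^2$ and $WT=\SNR^3$. By Theorem~\ref{ThRate} the capacity grows at least as $(W/2\pi)\log\SNR-O(1)$ for every fixed $\beta\ne0$, however small. By Theorem~\ref{ThZero} it is bounded for $\beta=0$. The linearized channel shows no such jump, since it does not involve $W'$ and depends continuously on $\beta$. So with broadband noise an expansion in $\tb$, such as that of \cite{RT}, should be read as an expansion of the linearized channel. Theorem~\ref{ThExact} shows that this channel gives the right information characteristics for small nonzero dispersion, although the nondispersive channel itself behaves quite differently. We have not rederived the individual coefficients of that expansion.

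The lower bound of Theorem~\ref{ThRate} holds a fortiori for an average power constraint and for a noiseless detector. The upper bounds use both the peak constraint and the detector noise.

Two questions are left open. First, the limits $W'\to\infty$ and $T\to\infty$ at fixed $\SNR$ lie outside the range (\ref{range}), because our proof controls all time and frequency cells of the block at once. The exponent $c$ is small and has not been optimized. Second, when $\tb$ tends to zero with $1/\SNR$ we have only the lower bound of Theorem~\ref{ThRate}, and we do not know the smallest dispersion that keeps the capacity unbounded.

\begin{thebibliography}{99}

\bibitem{Mecozzi} Mecozzi A 1994 \emph{J. Lightwave Technol.} \textbf{12} 1993

\bibitem{Turitsyn} Turitsyn K S, Derevyanko S A, Yurkevich I V and Turitsyn S K 2003 \emph{Phys. Rev. Lett.} \textbf{91} 203901

\bibitem{YK} Yousefi M I and Kschischang F R 2011 \emph{IEEE Trans. Inf. Theory} \textbf{57} 7522

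\bibitem{RCST} Reznichenko A V, Chernykh A I, Smirnov S V and Terekhov I S 2018 The $\log\log$ growth of channel capacity for nondispersive nonlinear optical fiber channel in intermediate power range. Extension of the model (\emph{Preprint} arXiv:1810.00513)

\bibitem{Kramer} Kramer G 2017 Autocorrelation function for dispersion-free fiber channels with distributed amplification (\emph{Preprint} arXiv:1705.00454)

\bibitem{KYK} Kramer G, Yousefi M I and Kschischang F R 2015 Upper bound on the capacity of a cascade of nonlinear and noisy channels \emph{Proc. IEEE Information Theory Workshop}

\bibitem{SY} Sefidgaran M and Yousefi M 2020 Lower bound on the capacity of the continuous-space SSFM model of optical fiber (\emph{Preprint} arXiv:2011.11341)

\bibitem{RCSeT} Reznichenko A V, Chernykh A I, Sedov E V and Terekhov I S 2021 Optimal input signal distribution for nonlinear optical fiber channel with small Kerr nonlinearity (\emph{Preprint} arXiv:2106.11586)

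\bibitem{Poggiolini} Poggiolini P 2012 \emph{J. Lightwave Technol.} \textbf{30} 3857

\bibitem{RT} Reznichenko A V and Terekhov I S 2018 Investigation of nonlinear communication channel with small dispersion via stochastic correlator approach (\emph{Preprint} arXiv, November 2018)

\bibitem{FOW} Forlano J, Oh T and Wang Y 2018 Stochastic nonlinear Schr\"odinger equation with almost space-time white noise (\emph{Preprint} arXiv:1805.08413)

\bibitem{Deya} Deya A 2026 Cubic NLS on the circle with white-noise initial data: a strong solution (\emph{Preprint} arXiv:2612.12903)

\bibitem{Klaus} Klaus F 2026 Global well-posedness of defocusing cubic NLS in $M^{\infty,1}(\mathbb R)$ (\emph{Preprint} arXiv:2609.29147)

\bibitem{Kotani} Kotani S, Wang Y, Xu J and Zhang S 2026 Global flows for the cubic nonlinear Schr\"odinger equation without decay assumptions (\emph{Preprint} arXiv:2609.23324)

\bibitem{ZS} Zakharov V E and Shabat A B 1972 \emph{Sov. Phys. JETP} \textbf{34} 62

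\bibitem{Hasimoto} Hasimoto H 1972 \emph{J. Fluid Mech.} \textbf{51} 477

\bibitem{ZT} Zakharov V E and Takhtajan L A 1979 \emph{Theor. Math. Phys.} \textbf{38} 17

\bibitem{JS} Jerrard R L and Smets D 2011 On Schr\"odinger maps from $T^1$ to $S^2$ (\emph{Preprint} arXiv:1105.2736)

\bibitem{OW} Oh T and Wang Y 2018 Global well-posedness of the one-dimensional cubic nonlinear Schr\"odinger equation in almost critical spaces (\emph{Preprint} arXiv:1806.08761)

\bibitem{BGOR} B\'enyi \'A, Gr\"ochenig K, Okoudjou K A and Rogers L G 2007 \emph{J. Funct. Anal.} \textbf{246} 366

\bibitem{KS} Kallenberg O and Sztencel R 1991 \emph{Probab. Theory Relat. Fields} \textbf{88} 215

\bibitem{Sidak} \v Sid\'ak Z 1967 \emph{J. Amer. Statist. Assoc.} \textbf{62} 626

\end{thebibliography}
\end{document}
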